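\documentclass{article}
\usepackage[margin=1.4in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{example}[lemma]{Example}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\bar F}
\newcommand{\one}{\mathbf{1}}

\title{A Note on Fee Equilibria for Constant Function Market Makers with Random Trade Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fritsch and Wattenhofer showed that competing constant product pools have a pure Nash equilibrium of fees when all trades have the same size. They left the case of several trade sizes open.
We prove that a pure equilibrium exists for any number of weighted pools with arbitrary reserves if, for some $0<\kappa\le 1/2$, all weights lie in $[\kappa,1-\kappa]$ and the function $\Pr[T>t]^{-\kappa}$ of the trade size $T$ is convex. The exponent is optimal for every $\kappa$.
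In particular, for Pareto trade sizes with finite mean, constant product pools are guaranteed a pure equilibrium exactly when the tail index is at least $2$.
We also consider balanced constant product pools and any distribution whose largest trade is at most three times its smallest. Here the pure equilibrium exists, is unique, and depends only on the average trade size. The factor three is optimal as well.
\end{abstract}

\section{Introduction}
A pair of tokens can usually be traded in several liquidity pools of \emph{constant function market makers} (CFMMs) such as Uniswap or Balancer. Each pool keeps a percentage of every trade as a fee, and aggregators split orders among the pools to obtain the best price. A pool that raises its fee therefore earns more per token but may lose volume to its competitors.

Fritsch and Wattenhofer \cite{fw21} modelled this competition as the \emph{optimal fee game}. Their main theorem states that the game has a pure Nash equilibrium if the pools use the constant product trade function, start at the same price, and face a single trade size. Real trades differ in size, and for this case they left existence open. As an estimate for narrow distributions, they suggested the equilibrium for the average trade.
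So for which trade size distributions do stable fees exist? And when is it enough to know the average?

In this paper, we give two conditions for existence and show that the constant in each is best possible.
The first concerns the tail $\F(t)=\Pr[T>t]$ of the trade size. We allow weighted pools as in Balancer, whose weights and initial prices may all differ. If the weights lie in $[\kappa,1-\kappa]$ and $\F^{-\kappa}$ is convex, then a pure equilibrium exists (Theorem \ref{thm:exist}). For $\kappa=1/2$ this covers constant product pools with a single trade size, with any log-concave tail, and with Pareto tails of index at least $2$.
Conversely, for \emph{every} distribution with finite mean for which $t^{1/\kappa}\F(t)$ is unbounded, there are two such pools without a pure equilibrium. For balanced constant product pools and unbounded $t^2\F(t)$, existence fails for any number $n\ge2$ of pools in any fixed proportions once they are large enough (Theorem \ref{thm:heavy}).

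The second condition concerns balanced constant product pools and also applies to discrete distributions, such as samples of past trades. If the largest trade is at most three times the smallest, there is exactly one pure equilibrium, and it is the one for the average trade (Theorem \ref{thm:narrow}). Uniqueness is new even for a single trade size. In this equilibrium, larger pools charge higher fees and earn less per unit of liquidity, as was observed numerically in \cite{fw21}. If the factor three is replaced by any larger number, two pools and two trade sizes suffice for existence to fail (Theorem \ref{thm:three}).

The main difficulty is that a pool with a high fee is left out of small trades. Its utility is then an average of functions with different peaks, and it need not be quasiconcave. To prove quasiconcavity under the tail condition, we interpolate between two fees in two ways, once in the traded amount and once in the marginal price, and use the smaller of the two resulting amounts.

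\section{Related Work}
The closest work is \cite{fw21}, whose game we study. Its existence proof uses an explicit solution of the routing problem in which the traded amounts may be negative. We keep the nonnegativity constraints throughout. General routing problems for CFMMs are treated in \cite{angeris22}.

Other work on fees uses different models. A single pool that trades alongside a reference market is considered in \cite{evans21} and \cite{campbell25}. In \cite{fkw22}, competing pools charge the same fee, and the question is which part of it a protocol should keep. Baggiani, Herdegen and S\'anchez-Betancourt \cite{baggiani26} derive an approximate equilibrium in dynamic fees, with order flow given by arrival intensities. We are not aware of an earlier existence result for the game of \cite{fw21} with several trade sizes.

When trades are small relative to the pools, the game is close to price competition on parallel congested links with linear latencies. For a fixed demand, pure equilibria are known to exist in that setting \cite{ao07,hsv19}. In our game the demand is random, and a fee also changes the slope of a pool's price curve. Our counterexample with two trade sizes resembles Varian's model of sales \cite{varian80}, in which sellers are torn between price-sensitive and captive customers.

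Deriving price equilibria from generalized concavity of a distribution is an idea of Caplin and Nalebuff \cite{cn91}, who use the inequality of Borell \cite{borell75} and Brascamp and Lieb \cite{bl76}. Our integrand lacks the joint concavity that this inequality requires. We adapt its classical one-dimensional proof, which matches quantiles and goes back to Henstock and Macbeath \cite{hm53}. Our tail condition is known in auction theory as strong regularity \cite{cr14}. The uniqueness proof is a scaling argument of the kind used in \cite{yates95}.

\section{Model}
There are $n\ge2$ pools in which a trader can exchange a \emph{source token} for a \emph{target token}. Pool $i$ has reserves $A_i,B_i>0$ of the two tokens, a \emph{weight} $\beta_i\in(0,1)$ and a fee $s_i\in[0,1]$. It keeps the weighted product $A_i^{1-\beta_i}B_i^{\beta_i}$ constant \cite{balancer}, so that for $x$ source tokens it returns
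\begin{equation*}
    r_i(x)=B_i-B_i\left(\frac{A_i}{A_i+(1-s_i)x}\right)^{(1-\beta_i)/\beta_i}
\end{equation*}
target tokens. A \emph{constant product pool} has $\beta_i=1/2$. Before fees, the initial price of the target token in pool $i$ is $c_i=\beta_iA_i/((1-\beta_i)B_i)$. The pools are \emph{balanced} if all $c_i$ agree, and we then choose units such that $c_i=1$. As in \cite{fw21}, every trade meets the same initial reserves, and there are no transaction costs other than the pool fees.

The trade size is a random variable $T>0$. We always assume that its mean $m$ is finite, and we write $\F(t)=\Pr[T>t]$.

\begin{definition}[Regular Trade Sizes]
For $\kappa>0$, the trade size is \emph{$\kappa$-regular} if $\F^{-\kappa}$ is convex on the interval $\{t\ge0\mid \F(t)>0\}$.
\end{definition}

A single trade size is $\kappa$-regular for every $\kappa$. So is every distribution with a log-concave tail, such as a uniform or an exponential one. The Pareto distribution $\F(t)=\min\{1,(t/t_0)^{-\rho}\}$ with index $\rho>1$ is $\kappa$-regular if and only if $\rho\ge1/\kappa$.

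\section{Optimal Trade}
The trader splits each trade so as to receive as many target tokens as possible.

\begin{definition}[Optimal Trade Problem]
For a trade of size $t>0$, the trader maximizes $r_1(x_1)+\ldots+r_n(x_n)$ subject to $x_1+\ldots+x_n=t$ and $x_1,\ldots,x_n\ge0$.
\end{definition}

Suppose that the fee vector $s$ is not $\one=(1,\ldots,1)$. Pools with fee $1$ then receive nothing, and the other trade functions are strictly concave. Hence there is a unique solution $x(s,t)$, and it is continuous in $s$ by the maximum theorem. Since $x_i\le t$, dominated convergence shows that the expected volume $D_i(s)=\E[x_i(s,T)]$ is continuous on $[0,1]^n\setminus\{\one\}$. For $s=\one$ every split is optimal, and we fix an arbitrary one.

To describe the solution, fix a real number $N\ge2$. We represent a fee $s_i<1$ by the \emph{markup} $p_i=(1-s_i)^{-1/N}\in[1,\infty)$. Thus $s_i=f(p_i)$ with $f(p)=1-p^{-N}$. The marginal price in pool $i$ is
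\begin{equation*}
    \frac1{r_i'(x)}=c_ip_i^N\left(1+\frac{x}{A_ip_i^N}\right)^{1/\beta_i}.
\end{equation*}
Let $b_i=N\beta_i$ and $d_i=c_i^{1/N}$. The amount that the pool absorbs before its marginal price exceeds $\mu^N$ is $X_i(p_i,\mu)$, where
\begin{equation}\label{eq:X}
    X_i(p,\mu)=A_ip^N\left(\Big(\frac{\mu}{d_ip}\Big)^{b_i}-1\right)^+ .
\end{equation}
By the Karush--Kuhn--Tucker conditions, the optimal trade is $x_i=X_i(p_i,\mu)$, where $\mu$ is the unique solution of $\sum_jX_j(p_j,\mu)=t$. We call $\mu$ the \emph{level} of the trade. It is increasing in $t$.

For balanced pools that all have weight $1/N$, this becomes
\begin{equation}\label{eq:linear}
    x_i=a_i(\mu-p_i)^+,\qquad a_i=A_ip_i^{N-1}.
\end{equation}
If there are only two such pools $i$ and $j$, eliminating $\mu$ gives
\begin{equation}\label{eq:two}
    x_i=\min\Big\{t,\ \frac{a_i}{a_i+a_j}\big(t-a_j(p_i-p_j)\big)^+\Big\}.
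\end{equation}

\begin{example}
Two balanced constant product pools have $A_1=10^6$ and $A_2=2\cdot10^6$, and their fees are $0.2\%$ and $0.3\%$. By \eqref{eq:two} with $N=2$, pool 2 takes part only in trades larger than $a_1(p_2-p_1)\approx502$. So even for a fixed average trade size, its volume depends on the distribution.
\end{example}

\section{Optimal Fee Game}
In the \emph{optimal fee game}, each pool chooses a fee $s_i\in[0,1]$ and receives the utility $u_i(s)=s_iD_i(s)$. The utilities add up to at most $m$. By an \emph{equilibrium} we always mean a pure Nash equilibrium. The theorem of \cite{fw21} is the case of the following result in which $\kappa=1/2$, the pools are balanced, and $T$ is constant.

\begin{theorem}\label{thm:exist}
Let $0<\kappa\le1/2$. If all weights lie in $[\kappa,1-\kappa]$ and the trade size is $\kappa$-regular, then the optimal fee game has an equilibrium, for any number of pools and any reserves.
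\end{theorem}

\begin{proof}
By the theorem of Debreu \cite{debreu52}, Fan \cite{fan52} and Glicksberg \cite{glicksberg52}, a game with finitely many players has an equilibrium if the strategy sets are compact intervals and every utility is continuous in the strategy vector and quasiconcave in the player's own strategy. We first prove quasiconcavity for fees below $1$, and then deal with the discontinuity at $\one$. Let $N=1/\kappa$, so that $1\le b_j\le N-1$ for all $j$.

\medskip\noindent\emph{The utility as an integral.}
Fix a pool $i$ and fees below $1$ for the others. We drop the index $i$ and write $u(p)$ for its utility at markup $p$. Since all $b_j\ge1$, the function $Y(\mu)=\sum_{j\ne i}X_j(p_j,\mu)$ is convex and nondecreasing. Let $M(p,\cdot)$ be the inverse of $X(p,\cdot)\colon[dp,\infty)\to[0,\infty)$, and put
\begin{equation*}
    Q(p,x)=x+Y(M(p,x)).
\end{equation*}
The pool receives more than $x\ge0$ exactly if the level exceeds $M(p,x)$, that is, exactly if $T>Q(p,x)$. Therefore
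\begin{equation}\label{eq:u}
    u(p)=f(p)\int_0^\infty \F(Q(p,x))\,dx .
\end{equation}
The set $I=\{t\ge0\mid\F(t)>0\}$ has the form $[0,t_{\max})$ with $t_{\max}\le\infty$. On $I$, the function $G=\F^{-1/N}$ is convex, nondecreasing and continuous (at $0$ by right-continuity).

\medskip\noindent\emph{Two concave functions.}
For $p>1$ and $\mu\ge dp$, let
\begin{equation*}
    W(p,\mu)=f(p)\,\frac{\partial X}{\partial\mu}(p,\mu)=A\,b\,d^{-b}\,\big(p-p^{1-N}\big)\,p^{N-1-b}\,\mu^{b-1},
\end{equation*}
with the right derivative at $\mu=dp$. The functions $p-p^{1-N}$, $p$ and $\mu$ are positive and concave. Their exponents $1$, $N-1-b$ and $b-1$ are nonnegative and add up to $N-1$. So $W^{1/(N-1)}$ is a multiple of a weighted geometric mean of concave functions, and hence is jointly concave. The function $f^{1/(N-1)}$ is concave as well, because $f$ is concave and $N\ge2$.

We use this through the following inequality. If $H_0,H_1,w_0,w_1,w$ are positive and $w^{1/(N-1)}\ge\frac12\big(w_0^{1/(N-1)}+w_1^{1/(N-1)}\big)$, then
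\begin{equation}\label{eq:holder}
    \frac w2\left(\frac{H_0^N}{w_0}+\frac{H_1^N}{w_1}\right)\ge\left(\frac{H_0+H_1}2\right)^N .
\end{equation}
Indeed, this follows from the joint convexity of $(H,v)\mapsto H^N/v^{N-1}$ at the points $(H_k,w_k^{1/(N-1)})$.

\medskip\noindent\emph{Quasiconcavity.}
Suppose that $u(q_0),u(q_1)\ge\alpha>0$, so that $q_0,q_1>1$, and let $q=(q_0+q_1)/2$. As $u$ is continuous and nonnegative, it suffices to show $u(q)\ge\alpha$. For $k\in\{0,1\}$ and $z\in[0,\alpha)$, define $y_k(z)$ by
\begin{equation*}
    f(q_k)\int_0^{y_k(z)}\F(Q(q_k,x))\,dx=z .
\end{equation*}
The integrand is positive and continuous on an initial interval and vanishes afterwards. So $y_k$ is well defined and continuously differentiable, with $y_k(0)=0$ and $Q(q_k,y_k)\in I$. Let $\mu_k=M(q_k,y_k)$ and $H_k=G(Q(q_k,y_k))$. Differentiating in $z$ gives
\begin{equation}\label{eq:speed}
    y_k'=\frac{H_k^N}{f(q_k)},\qquad \mu_k'=\frac{H_k^N}{W(q_k,\mu_k)} .
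\end{equation}
Let $\bar y$, $\bar\mu$ and $\bar H$ denote the averages over $k\in\{0,1\}$. We have $\bar\mu\ge dq$, with equality at $z=0$. We now define
\begin{equation*}
    \hat y=X(q,\bar\mu),\qquad y=\min\{\bar y,\hat y\}.
\end{equation*}
By \eqref{eq:holder}, \eqref{eq:speed} and the two concavity statements,
\begin{equation*}
    f(q)\,\bar y'\ge\bar H^N\qquad\text{and}\qquad f(q)\,\hat y'=W(q,\bar\mu)\,\bar\mu'\ge\bar H^N .
\end{equation*}
Hence $y$ is increasing and locally Lipschitz, $y(0)=0$, and $f(q)y'\ge\bar H^N$ almost everywhere.

Taking the minimum guarantees both $y\le\bar y$ and $M(q,y)\le\bar\mu$. Since $Y$ is nondecreasing and convex,
\begin{equation*}
    Q(q,y)\le\bar y+Y(\bar\mu)\le\tfrac12\big(Q(q_0,y_0)+Q(q_1,y_1)\big).
\end{equation*}
So $Q(q,y)\in I$, and $G(Q(q,y))\le\bar H$ because $G$ is nondecreasing and convex. In other words, $\F(Q(q,y))\ge\bar H^{-N}$. Substituting $x=y(z)$ in \eqref{eq:u} yields
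\begin{equation*}
    u(q)\ge\int_0^\alpha f(q)\,y'(z)\,\F\big(Q(q,y(z))\big)\,dz\ge\alpha .
\end{equation*}
Thus $u$ is quasiconcave in the markup. As $f$ is increasing, it is also quasiconcave in the fee.

\medskip\noindent\emph{Fees close to $1$.}
It follows that for every integer $k\ge2$, the game with strategy sets $[0,1-1/k]$ has an equilibrium $s^k$. Along a subsequence, $s^k$ converges to some $s^*$, and one fixed pool $i$ has $u_i(s^k)\le m/2$.

Suppose that $s^*=\one$. Then $\nu_k=\min_jd_jp_j^k$ tends to infinity. For large $k$, the markup $p=\nu_k/(2d_i)$ lies in $[1,p_i^k]$ and so is available to pool $i$. The other pools absorb nothing up to level $\nu_k$. With this markup, pool $i$ therefore receives at least $\min\{T,A_ip^N(2^{b_i}-1)\}$ by \eqref{eq:X}. Since $p\to\infty$, the resulting utility tends to $m$, which contradicts $u_i(s^k)\le m/2$.

So $s^*\ne\one$, and by continuity no pool gains at $s^*$ by switching to a fee below $1$. Switching to the fee $1$ yields nothing unless all other fees are $1$. In that case it yields at most $m$, which is the supremum of the utilities for fees below $1$. Hence $s^*$ is an equilibrium.
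\end{proof}

\section{Equilibrium Fees}
We now determine the equilibria for narrow distributions, which need not be regular. We start with a fact that holds for every distribution.

\begin{observation}\label{obs:interior}
In an equilibrium of balanced pools, $u_i>0$ and $0<s_i<1$ for all $i$.
\end{observation}

\begin{proof}
Every trade has level $\mu>1$, so a pool with fee $0$ has positive volume. By continuity, a small positive fee gives it positive utility. Hence $u_i>0$ and $s_i>0$. A pool with fee $1$ can have positive utility only if $s=\one$. But at $\one$ some pool earns at most $m/2$, and it could earn $2m/3$ with the fee $2/3$.
\end{proof}

For the rest of this section, the pools are balanced constant product pools and $N=2$. Thus $a_i=A_ip_i$, and by \eqref{eq:linear} pool $i$ earns $A_i\phi(p_i)(\mu-p_i)^+$ from a trade with level $\mu$, where $\phi(p)=p-1/p$. Given the markups of the other pools, let
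\begin{equation*}
    U_i=\sum_{j\ne i}a_j,\qquad \ell_i(p)=\sum_{j\ne i}a_j(p-p_j),\qquad \psi_i(p)=\frac{A_i\phi(p)}{A_ip+U_i}.
\end{equation*}
We have $t=\sum_ja_j(\mu-p_j)^+\ge(a_i+U_i)(\mu-p_i)+\ell_i(p_i)$, and so
\begin{equation}\label{eq:relax}
    s_ix_i\le\psi_i(p_i)\big(t-\ell_i(p_i)\big)^+,\quad\text{with equality if }\mu\ge p_{\max}:=\max_jp_j .
\end{equation}
Let $\tau=\sum_ja_j(p_{\max}-p_j)=\max_i\ell_i(p_i)$. All pools take part in a trade exactly if $t>\tau$. Finally, let $h=\phi/\phi'$. Since $\phi$ is nonnegative, increasing and concave on $[1,\infty)$, we have $h(1)=0$ and $h'=1-\phi\phi''/\phi'^2\ge1$. Also,
\begin{equation}\label{eq:logder}
    \frac{\psi_i'(p)}{\psi_i(p)}=\frac1{h(p)}-\frac{A_i}{A_ip+U_i}\qquad\text{for }p>1 .
\end{equation}

\begin{lemma}\label{lem:all}
Let $T$ take values in $[t_0,t_1]$ with $t_0>0$, and consider an equilibrium with the pools numbered such that $p_1\le\ldots\le p_n$. Then $U_nh(p_n)<t_1-\tau$. If $t_1\le3t_0$, then moreover $\tau<t_0$.
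\end{lemma}

\begin{proof}
Pool $n$ earns $\psi_n(p_n)(t-\tau)^+$ from a trade of size $t$. Its utility is positive, so $\tau<t_1$. Let it lower its markup to $p=p_n-\varepsilon>1$, and consider a trade $t>\tau$. If the new level is at least $p_n$, the pool earns $\psi_n(p)(t-\tau+U_n\varepsilon)$ by \eqref{eq:relax}. Otherwise the other pools absorb at most $\tau$, and it earns at least $f(p)(t-\tau)$. Its utility is therefore multiplied by at least
\begin{equation*}
    \min\left\{\frac{\psi_n(p)}{\psi_n(p_n)}\Big(1+\frac{U_n\varepsilon}{t_1-\tau}\Big),\ \frac{f(p)}{\psi_n(p_n)}\right\}.
\end{equation*}
Since $f(p_n)>\psi_n(p_n)$, the second term exceeds $1$ for small $\varepsilon$. So the first term is at most $1$. Letting $\varepsilon\to0$ gives $U_n/(t_1-\tau)\le\psi_n'(p_n)/\psi_n(p_n)<1/h(p_n)$, which is the first claim.

Now suppose that $\tau\ge t_0$. A trade of size $t_0$ then has level $\mu\le p_n$, so $t_0\le U_n(\mu-p_1)$. Consequently $\mu-p_1\ge t_0/U_n$ for every trade. Let pool 1 raise its markup by a small $\varepsilon$. If the level of a trade drops, the other pools absorb no more than before, so pool 1 earns strictly more from it. If the level does not drop, its earnings from this trade are multiplied by at least
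\begin{equation*}
    \frac{\phi(p_1+\varepsilon)}{\phi(p_1)}\Big(1-\frac{U_n\varepsilon}{t_0}\Big).
\end{equation*}
In an equilibrium this factor is at most $1$. Letting $\varepsilon\to0$ gives $U_nh(p_1)\ge t_0$. Using $h'\ge1$ and $\tau\le U_n(p_n-p_1)$, we conclude that
\begin{equation*}
    t_1-\tau>U_nh(p_n)\ge U_nh(p_1)+U_n(p_n-p_1)\ge t_0+\tau .
\end{equation*}
Hence $t_1>t_0+2\tau\ge3t_0$.
\end{proof}

\begin{theorem}\label{thm:narrow}
Consider any number $n\ge2$ of balanced constant product pools, and let $T$ have any distribution on $[t_0,3t_0]$ with $t_0>0$. Then the optimal fee game has exactly one equilibrium, and it is the equilibrium for the single trade size $m$. In this equilibrium, $A_i>A_j$ implies $s_i>s_j$ and $u_i/A_i<u_j/A_j$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:all}, every equilibrium satisfies $\tau<t_0$, and this remains true after a small change of one markup. By \eqref{eq:relax}, the utility of pool $i$ equals $\psi_i(p)(m-\ell_i(p))$ for $p$ near $p_i$. Therefore
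\begin{equation}\label{eq:foc}
    \frac{\psi_i'(p_i)}{\psi_i(p_i)}=\frac{U_i}{m-\ell_i(p_i)} .
\end{equation}
Define $\nu_i$ by $\ell_i(\nu_i)=m$. Then $\nu_i>p_{\max}$, because $\ell_i(p_{\max})\le\tau<m$. Let $\sigma_i=a_i/(a_i+U_i)$ and $e(p)=p/h(p)=(p^2+1)/(p^2-1)$. The function $e$ is strictly decreasing and larger than $1$. By \eqref{eq:logder}, condition \eqref{eq:foc} reads
\begin{equation}\label{eq:foc2}
    e(p_i)-\sigma_i=\frac{p_i}{\nu_i-p_i}.
\end{equation}

\medskip\noindent\emph{Uniqueness.}
Suppose that there are two different equilibria, with markups $p_j$ and $\tilde p_j$. Let $\lambda>1$ be the largest of all ratios $\tilde p_j/p_j$ and $p_j/\tilde p_j$. Without loss of generality, $\tilde p_i=\lambda p_i$ for some $i$. Then $\tilde a_i=\lambda a_i$ and $\tilde U_i\le\lambda U_i$, so $\tilde\sigma_i\ge\sigma_i$. Thus the left-hand side of \eqref{eq:foc2} is strictly smaller in the second equilibrium. On the other hand, since $\nu_i>p_j$ for all $j$,
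\begin{equation*}
    \sum_{j\ne i}\tilde a_j(\lambda\nu_i-\tilde p_j)\ge\sum_{j\ne i}\frac{a_j}{\lambda}\cdot\lambda(\nu_i-p_j)=m .
\end{equation*}
Hence $\tilde\nu_i\le\lambda\nu_i$, and the right-hand side of \eqref{eq:foc2} is at least as large in the second equilibrium. This is a contradiction.

\medskip\noindent\emph{Existence.}
Scaling trade sizes and reserves by a common factor, we may assume that $t_0=1$. By Theorem \ref{thm:exist}, there is an equilibrium $(p_1,\ldots,p_n)$ for the single trade size $m$. It satisfies \eqref{eq:foc}. Lemma \ref{lem:all} for the interval $[m/3,m]$ gives $\tau<m/3\le1$. We show that the same markups form an equilibrium for $T$.

Fix a pool $i$, and let $\ell^*=\ell_i(p_i)$ and $\gamma=m-2\ell^*$. Then $\gamma>m/3$, since $\ell^*\le\tau$. All pools take part in every trade, so pool $i$ earns $\psi_i(p_i)(m-\ell^*)$. The fee $1$ would earn nothing, so consider a deviation to a markup $p\ge1$, and let $\ell=\ell_i(p)$. With $C=U_i/A_i$ we can write
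\begin{equation*}
    \psi_i(p)=1-\frac{C}{p+C}-\frac1{p(p+C)} .
\end{equation*}
So $\psi_i$ is concave and lies below its tangent at $p_i$. By \eqref{eq:foc}, this means
\begin{equation*}
    0\le\psi_i(p)\le\psi_i(p_i)\Big(1+\frac{\ell-\ell^*}{m-\ell^*}\Big)=\psi_i(p_i)\,\frac{\ell+\gamma}{m-\ell^*}.
\end{equation*}
In view of \eqref{eq:relax}, it remains to prove that
\begin{equation}\label{eq:goal}
    (\ell+\gamma)\,\E[(T-\ell)^+]\le(m-\ell^*)^2=\frac{(m+\gamma)^2}4 .
\end{equation}
Let $\omega=(m-1)/2$. Bounding the convex function $t\mapsto(t-\ell)^+$ by its chord on $[1,3]$ gives
\begin{equation*}
    \E[(T-\ell)^+]\le(1-\omega)(1-\ell)^++\omega(3-\ell)^+=\max\{0,\ m-\ell,\ \omega(3-\ell)\}.
\end{equation*}
Now $(\ell+\gamma)(m-\ell)\le(m+\gamma)^2/4$ and $(\ell+\gamma)(3-\ell)\le(3+\gamma)^2/4$. Furthermore, $m\le3$ and $\gamma>m/3$ imply
\begin{equation*}
    \Big(\frac{m+\gamma}{3+\gamma}\Big)^2\ge\Big(\frac{4m}{9+m}\Big)^2=\omega+\frac{(3-m)^2(9-m)}{2(9+m)^2}\ge\omega .
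\end{equation*}
Together, these inequalities prove \eqref{eq:goal}.

\medskip\noindent\emph{Pool sizes.}
Let $\mu$ be the level of a trade of size $m$, let $S=\sum_ja_j$, and write $e_i=e(p_i)$. We have $U_i(\nu_i-p_i)=m-\ell_i(p_i)=S(\mu-p_i)$. So \eqref{eq:foc2} gives
\begin{equation}\label{eq:size}
    \frac{\mu}{p_i}=1+\frac{1-\sigma_i}{e_i-\sigma_i},\qquad\text{and hence}\qquad \frac{A_i\mu}{S}=\sigma_i+\frac{\sigma_i(1-\sigma_i)}{e_i-\sigma_i}.
\end{equation}
Suppose that $p_i\le p_j$ for some $i\ne j$, so that $e_i\ge e_j$. The fraction $(1-\sigma)/(e-\sigma)$ is strictly decreasing in both $\sigma\in(0,1)$ and $e>1$. The first equation therefore gives $\sigma_i\le\sigma_j$. As $\sigma_i+\sigma_j\le1$, we also have $\sigma_i(1-\sigma_i)\le\sigma_j(1-\sigma_j)$, and the second equation gives $A_i\le A_j$. Thus $A_i>A_j$ implies $p_i>p_j$.

Finally, $u_i/A_i=g(p_i)$ for the function $g(p)=\phi(p)(\mu-p)$, which is log-concave on $(1,\mu)$. By \eqref{eq:size},
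\begin{equation*}
    \frac{p_jg'(p_j)}{g(p_j)}=e_j-\frac{e_j-\sigma_j}{1-\sigma_j}=\frac{\sigma_j(1-e_j)}{1-\sigma_j}<0 .
\end{equation*}
So $g$ is strictly decreasing on $[p_j,\mu)$, and $p_i>p_j$ implies $u_i/A_i<u_j/A_j$.
\end{proof}

\section{Trade Size Distributions without Equilibria}
We now show that the constants in both theorems are optimal. We begin with heavy tails, which tempt a pool to give up most trades and charge a high fee on the few large ones.

\begin{theorem}\label{thm:heavy}
Let $0<\kappa\le1/2$, and suppose that $T$ has finite mean and $t^{1/\kappa}\F(t)$ is unbounded.
\begin{enumerate}
    \item[(a)] If $\kappa=1/2$, then for any $n\ge2$ and $\theta_1,\ldots,\theta_n>0$, balanced constant product pools with $A_i=K\theta_i$ have no equilibrium for all sufficiently large $K$.
    \item[(b)] For every such $\kappa$, two balanced pools of weight $\kappa$ with $A_1=\varepsilon^2$ and $A_2=\varepsilon$ have no equilibrium for all sufficiently small $\varepsilon>0$.
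\end{enumerate}
\end{theorem}

\begin{proof}
Let $N=1/\kappa$. In both parts \eqref{eq:linear} applies, and by Observation \ref{obs:interior} all equilibrium fees lie in $(0,1)$.

(a) We may assume that $\sum_i\theta_i=1$. Suppose that equilibria exist along a sequence $K\to\infty$. Fix $z>0$, and for $K\ge2z$ let pool $i$ deviate to the markup $1+z/K$. Its fee is then at least $z/K$. At level $1+2z/K\le2$, all pools together absorb at most $4z$, and pool $i$ absorbs at least $\theta_iz$. Its equilibrium fee therefore satisfies
\begin{equation*}
    Ks_im\ge Ku_i\ge\theta_iz^2\F(4z).
\end{equation*}
The right-hand side is unbounded in $z$, so $Ks_i\to\infty$ for every $i$.

After passing to a subsequence and renumbering, $s_1\le s_2$ are the two lowest fees. Suppose that all competitors of pool $i$ charge at least $s'$ and that pool $i$ charges $3s'/4$. The derivative of the markup with respect to the fee is at least $1/2$, so its markup is below all others by at least $s'/8$. It thus receives at least $\min\{T,K\theta_is'/8\}$. If $Ks'\to\infty$, its expected volume tends to $m$, and its utility eventually exceeds $s'm/2$. Applying this to pool 1 with $s'=s_2$ and to pool 2 with $s'=s_1$ gives
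\begin{equation*}
    s_1D_1>s_2m/2\qquad\text{and}\qquad s_2D_2>s_1m/2 .
\end{equation*}
So $D_1D_2>m^2/4$, which contradicts $D_1+D_2\le m$.

(b) Let $C=2m+2$. We show that for small $\varepsilon$, whatever markup its opponent uses, pool 2 has a reply worth at least $m-(C-1)\varepsilon$ and pool 1 has a reply worth at least $C\varepsilon$. The utilities in an equilibrium would then add up to more than $m$, which is impossible.

Pool 2 replies with $p_2=\max\{p_1,\varepsilon^{-1/N}\}$. Its fee is at least $1-\varepsilon$, and $a_1/a_2\le\varepsilon$. The quantity $a_1(p_2-p_1)$ is either zero or at most $A_1p_2^N=\varepsilon$. By \eqref{eq:two}, pool 2 earns at least $(1-\varepsilon)^2(m-\varepsilon)\ge m-(2m+1)\varepsilon$.

For pool 1, let $V=2^{N+2}C$ and $L(z)=\E[(T-z)^+]\ge z\F(2z)$. By assumption, we can fix $z\ge V$ with $(z/V)^{N-1}L(z)\ge4C$. We distinguish two cases according to $v=A_2p_2^N$.

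If $v\le V$, pool 1 replies with $p_1=(1+z/v)p_2\ge2$, so its fee is at least $1/2$. Then $a_2(p_1-p_2)=z$ and $a_1/a_2\ge\eta:=\varepsilon(z/V)^{N-1}$. For small $\varepsilon$ we have $\eta\le1$, and hence $a_1/(a_1+a_2)\ge\eta/2$. By \eqref{eq:two}, pool 1 earns at least $\eta L(z)/4\ge C\varepsilon$.

If $v>V$, it replies with $p_1=p_2/2$. As $p_2^N>V/\varepsilon$, we again have $p_1\ge2$ for small $\varepsilon$. At level $p_2$, pool 2 absorbs nothing and pool 1 absorbs $A_1p_1^N=2^{-N}\varepsilon v>4C\varepsilon$. So pool 1 earns at least $2C\varepsilon\F(4C\varepsilon)$. This is at least $C\varepsilon$ for small $\varepsilon$, because $T>0$.
\end{proof}

For Pareto trade sizes with index $\rho>1$, Theorems \ref{thm:exist} and \ref{thm:heavy} give an exact criterion: all collections of pools with weights in $[\kappa,1-\kappa]$ have an equilibrium if and only if $\rho\ge1/\kappa$. Since these distributions are $1/\rho$-regular, Theorem \ref{thm:exist} becomes false if $\kappa$-regularity is replaced by $\kappa'$-regularity for any $\kappa'>\kappa$.

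Next we turn to the factor three in Theorem \ref{thm:narrow}.

\begin{theorem}\label{thm:three}
Let $3<R\le4$ and $\omega=\big(\frac{R+3}{3R-3}\big)^2$. Let $T$ equal $R$ with probability $\omega$ and $1$ otherwise. Then two balanced constant product pools with $A_1=K$ and $A_2=K^2$ have no equilibrium for all sufficiently large $K$.
\end{theorem}

\begin{proof}
We have $49/81\le\omega<1$, so the mean $m=1+\omega(R-1)$ satisfies $2<m<R$. Let $N=2$, and write $p_i=1+\pi_i/K$ and $\delta=\pi_2-\pi_1$. By \eqref{eq:two}, as $K\to\infty$ the scaled utilities $Ku_i/2$ converge, uniformly on bounded subsets of $[0,\infty)^2$, to
\begin{equation*}
    v_1=\pi_1\,\E\big[\min\{T,\delta^+\}\big],\qquad v_2=\pi_2\,\E\big[\min\{T,(T-\delta)^+\}\big].
\end{equation*}
In an equilibrium with $K\ge1$, the first claim of Lemma \ref{lem:all} and $h(p)\ge p-1$ give $\pi_1,\pi_2<R$. If equilibria existed for arbitrarily large $K$, a subsequence would therefore converge to an equilibrium of the game with strategy sets $[0,\infty)$ and utilities $v_1,v_2$. We show that this game has none.

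In an equilibrium $v_2>0$, since pool 2 can choose $\delta=1/2$. Thus $\pi_2>0$ and $\delta<R$. Then also $v_1>0$, since pool 1 can choose $\pi_2/2$. Thus $\pi_1>0$ and $\delta>0$. Given $\pi_1$, the utility of pool 2 for $\delta\in[0,R]$ is
\begin{equation*}
    v_2=\max\big\{(\pi_1+\delta)(m-\delta),\ \omega(\pi_1+\delta)(R-\delta)\big\}.
\end{equation*}
The first parabola applies for $\delta\le1$ and the second for $\delta\ge1$. The derivative jumps upwards at $\delta=1$, so this point is not a maximum. The first parabola has its peak $(m+\pi_1)^2/4$ at $\delta=(m-\pi_1)/2$. The second has its peak $\omega(R+\pi_1)^2/4$ at $\delta=(R-\pi_1)/2$. Since $\sqrt\omega\,(R-1)-1=R/3$, we have
\begin{equation}\label{eq:switch}
    \sqrt\omega\,(R+\pi_1)-(m+\pi_1)=(1-\sqrt\omega)\,(R/3-\pi_1).
\end{equation}

If $\delta<1$, then locally $v_1=\pi_1\delta$, and the first-order conditions are $\pi_1=\delta$ and $\pi_1+2\delta=m$. So $\pi_1=m/3<R/3$. By \eqref{eq:switch} the second peak is higher. It lies in $[0,R]$, so pool 2 gains by moving there.

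If $\delta>1$, then locally $v_1=\pi_1(1-\omega+\omega\delta)$, and the first-order conditions are $\omega\pi_1=1-\omega+\omega\delta$ and $\pi_1+2\delta=R$. So $\pi_1>\delta$, and hence $\pi_1>R/3$. By \eqref{eq:switch} the first peak is higher. It lies in $[0,R]$ because $\pi_1=R-2\delta<2<m$, so pool 2 again gains by moving.
\end{proof}

\section{Conclusion}
Whether competing pools can settle on stable fees depends on the trade size distribution. Constant product pools always can if $\F^{-1/2}$ is convex, while large balanced ones cannot if $t^2\F(t)$ is unbounded. For weighted pools, the critical exponent is set by the most uneven weights allowed. For balanced constant product pools, using the average trade size is exact as long as trades differ by a factor of at most three.

Our conditions have optimal constants, but they do not decide existence for every individual distribution and collection of pools. We also have not shown that the equilibrium of Theorem \ref{thm:exist} is unique outside the setting of Theorem \ref{thm:narrow}. Other trade functions, in particular those with concentrated liquidity, and fees from arbitrage trades remain to be studied.

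\begin{thebibliography}{99}

\bibitem{ao07} D. Acemoglu and A. Ozdaglar. Competition and efficiency in congested markets. \emph{Mathematics of Operations Research} 32 (2007), 1--31.

\bibitem{angeris22} G. Angeris, T. Chitra, A. Evans and S. Boyd. Optimal routing for constant function market makers. arXiv:2204.05238, 2022.

\bibitem{baggiani26} L. Baggiani, M. Herdegen and L. S\'anchez-Betancourt. Competition between DEXs through dynamic fees. arXiv:2603.09669, 2026.

\bibitem{borell75} C. Borell. Convex set functions in $d$-space. \emph{Periodica Mathematica Hungarica} 6 (1975), 111--136.

\bibitem{bl76} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis} 22 (1976), 366--389.

\bibitem{campbell25} S. Campbell, P. Bergault, J. Milionis and M. Nutz. Optimal fees for liquidity provision in automated market makers. arXiv:2508.08152, 2025.

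\bibitem{cn91} A. Caplin and B. Nalebuff. Aggregation and imperfect competition: On the existence of equilibrium. \emph{Econometrica} 59 (1991), 25--59.

\bibitem{cr14} R. Cole and T. Roughgarden. The sample complexity of revenue maximization. In \emph{Proceedings of STOC}, 2014.

\bibitem{debreu52} G. Debreu. A social equilibrium existence theorem. \emph{Proceedings of the National Academy of Sciences} 38 (1952), 886--893.

\bibitem{evans21} A. Evans, G. Angeris and T. Chitra. Optimal fees for geometric mean market makers. arXiv:2104.00446, 2021.

\bibitem{fan52} K. Fan. Fixed-point and minimax theorems in locally convex topological linear spaces. \emph{Proceedings of the National Academy of Sciences} 38 (1952), 121--126.

\bibitem{fkw22} R. Fritsch, S. K\"aser and R. Wattenhofer. The economics of automated market makers. arXiv:2206.04634, 2022.

\bibitem{fw21} R. Fritsch and R. Wattenhofer. A note on optimal fees for constant function market makers. arXiv:2105.13510, 2021.

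\bibitem{glicksberg52} I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society} 3 (1952), 170--174.

\bibitem{hsv19} T. Harks, M. Schr\"oder and D. Vermeulen. Toll caps in privatized road networks. arXiv:1802.10514, 2018.

\bibitem{hm53} R. Henstock and A. M. Macbeath. On the measure of sum-sets. I. The theorems of Brunn, Minkowski, and Lusternik. \emph{Proceedings of the London Mathematical Society} (3) 3 (1953), 182--194.

\bibitem{balancer} F. Martinelli and N. Mushegian. A non-custodial portfolio manager, liquidity provider, and price sensor. Balancer whitepaper, 2019.

\bibitem{varian80} H. R. Varian. A model of sales. \emph{American Economic Review} 70 (1980), 651--659.

\bibitem{yates95} R. D. Yates. A framework for uplink power control in cellular radio systems. \emph{IEEE Journal on Selected Areas in Communications} 13 (1995), 1341--1347.

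\end{thebibliography}

\end{document}
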